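# Critical Learning Rates for Gaussian Equivalence in Multi-Head Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian equivalence describes the spectrum of multi-head self-attention when the queries are independent of the other weights, a property that the first gradient step destroys. We determine when the equivalence survives gradient descent on the query weights. Each step has a positive critical learning rate. Below these rates, the trained layer has the limiting spectrum of a linear Gaussian model after any fixed number of steps. Above a critical rate, apart from two boundary values, attention localizes within two steps. The cause is that training turns lognormal attention weights into power-law weights, with tail index inversely proportional to the learning rate. For the first step we compute this index in closed form and identify Gaussian, Lévy, and Poisson–Dirichlet spectral phases.

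## 1 Introduction

Random matrix theory gives a precise picture of softmax attention at initialization. Hayase, Collins and Karakida (2026) show that one attention matrix has the bulk spectrum of its scores plus independent Gaussian noise. Hayase and Karakida (2026) extend this Gaussian equivalence to a multi-head layer. They allow dependence among keys, values, and output weights, but require the queries to be independent of all three.

Learning to attend consists in making the queries depend on those weights. It is therefore important to know whether the equivalence is special to initialization. Experiments give reason for doubt: attention entropy can collapse during training, and large learning rates destabilize the logits (Zhai et al., 2023; Wortsman et al., 2024).

We answer this question for gradient descent on the query weights, with orthogonal inputs, proportional widths, and random regression targets. The softmax is neither truncated nor linearized. Each step produces attention weights with a computable tail index $\alpha$, and Theorem 3.1 identifies two thresholds. If $\alpha>2$, the new layer has a Gaussian equivalent, while for $\alpha<2$ its rows leave the Gaussian scale. Further training requires $\alpha>4$. For $2<\alpha<4$, the spectrum is still Gaussian, but the next step makes almost every row one-hot, however small its fixed learning rate.

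For the first step, with learning rate $\eta$,

$$
\alpha=\frac{2}{\eta\beta^2\,[\tau^2+(e^{\beta^2}-1)(1+\gamma_{\rm O}/\gamma_{\rm V})]}.
$$

Here $\beta$ is the inverse temperature, $\tau^2$ is the target variance, and $\gamma_{\rm O}/\gamma_{\rm V}$ is the ratio of output width to total value width. Theorem 3.2 gives the spectral laws that replace the Gaussian one.

The usual diagnostics do not detect these transitions. Attention can collapse while the temperature, the normalized query norms, and the logit variance stay bounded. Conversely, the largest Hessian eigenvalue diverges at initialization, although the critical rate is positive (Section 5).

### 1.1 Related Work

The closest work is Hayase and Karakida (2026), whose model we use. At time zero, our Gaussian model reduces to theirs. Nait Saada et al. (2025) study the spectral gap of random attention, and Jerschow (2026) excludes outliers beyond the Perron mode. These results concern untrained weights.

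Giorlandino and Goldt (2025) locate entropy collapse at initialization at $\beta\asymp\sqrt{\log n}$, where $n$ is the context length. Hayase, Collins and Karakida (2026) propose the same scale for the breakdown of the equivalence. Varre et al. (2026) show that gradient flow polarizes softmax outputs. Our transitions occur at fixed $\beta$, after finitely many discrete steps.

Ba et al. (2022) and Moniri et al. (2024) analyze one gradient step in two-layer networks, where the update is essentially of low rank. Gürbüzbalaban et al. (2021) obtain tail indices depending on the step size for stationary stochastic gradient descent. Here one full-batch step already creates a power law.

Our proof uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). The general limit theorems of Yang (2020) and Celentano et al. (2021) assume polynomially bounded or Lipschitz nonlinearities. Softmax training iterates the exponential, and the thresholds come from the resulting loss of integrability. We also borrow the use of probe vectors from Yang (2020), and the truncation method for heavy-tailed matrices from Ben Arous and Guionnet (2008).

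## 2 Model and Assumptions

### 2.1 Training Multi-Head Self-Attention

For an input $X\in\mathbb R^{n\times d}$ and heads $r=1,\dots,h$, let $Q_r=XW_r^Q$ and $K_r=XW_r^K$ have $d_{\rm K}$ columns, and let $V_r=XW_r^V$ have $d_{\rm V}$ columns. With $W_r^O\in\mathbb R^{d_{\rm V}\times d_{\rm O}}$ and $P=\mathbf 1\mathbf 1^\top/n$, put

$$
A_r=\operatorname{softmax}\!\big(\beta Q_rK_r^\top/\sqrt{d_{\rm K}}\big),\qquad
\operatorname{MHA}^\perp=\sum_r(A_r-P)V_rW_r^O .
$$

Given targets $Y\in\mathbb R^{n\times d_{\rm O}}$, step $t=0,1,\dots$ is

$$
W_r^Q\leftarrow W_r^Q-\eta_t\nabla_{W_r^Q}\mathcal L,\qquad
\mathcal L=\frac1{2d}\big\|\sqrt n\operatorname{MHA}^\perp-Y\big\|_F^2. \tag{2.1}
$$

The factor $\sqrt n$ makes the output entries of order one. The term containing $P$ does not involve the queries, so (2.1) is ordinary regression for the uncentered layer with shifted targets. We write $A_r^t$ and $\operatorname{MHA}_t^\perp$ for the matrices after $t$ steps.

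### 2.2 Assumptions

We assume $XX^\top/d=I_n$ and independent Gaussian initialization with variance $1/\text{fan-in}$. Thus $Q_r^0$, $K_r$, $V_r$, and $G_r=\sqrt{hd_{\rm V}}\,W_r^O$ are independent standard Gaussian matrices. The entries of $Y$ are independent $\mathcal N(0,\tau^2)$ variables, independent of the weights. We fix $h$, $\beta>0$, $\tau\ge0$, the rates $\eta_t>0$, and the number of steps. As $n\to\infty$,

$$
hd_{\rm K}/n\to\gamma_{\rm K},\qquad hd_{\rm V}/n\to\gamma_{\rm V},\qquad d_{\rm O}/n\to\gamma_{\rm O},
$$

with limits in $(0,\infty)$. Put $v=\gamma_{\rm O}/h$. Random limits and order symbols are understood in probability.

Write $\langle u,w\rangle=u^\top w/n$, and let $\circ$ denote the entrywise product. Since $XX^\top=dI_n$, the tokens evolve separately. A token with queries $q_r^t$ and target $y$ follows

$$
\begin{aligned}
x_r^t&=\beta K_rq_r^t/\sqrt{d_{\rm K}}, &
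a_r^t&=n\operatorname{softmax}(x_r^t),\quad f_r^t=a_r^t-\mathbf 1,\\
o^t&=\textstyle\sum_r(W_r^O)^\top V_r^\top f_r^t/\sqrt n, &
g_r^t&=V_rW_r^O(o^t-y)/\sqrt n,\\
b_r^t&=a_r^t\circ\big(g_r^t-\langle a_r^t,g_r^t\rangle\mathbf 1\big), &
q_r^{t+1}&=q_r^t-\eta_t\beta K_r^\top b_r^t/\sqrt{d_{\rm K}}.
\end{aligned}\tag{2.2}
$$

Here $o^t$ is a row of $\sqrt n\operatorname{MHA}_t^\perp$. The vectors $g_r^t$ and $b_r^t$ are the gradients of $\frac12\|o^t-y\|^2$ with respect to the attention weights $a_r^t$ and the logits $x_r^t$. Given $\mathcal W=(K_r,V_r,G_r)_r$, the tokens are i.i.d.

## 3 Gaussian Equivalence and Its Breakdown

One coordinate of one head in (2.2) is described by the scalar process

$$
\begin{aligned}
x_t&=z_t+\sum_{s<t}C_{ts}b_s, & a_t&=e^{x_t}/Z_t,\quad f_t=a_t-1,\\
g_t&=\xi_t+\sum_{s\le t}R_{ts}f_s, & b_t&=a_t(g_t-m_t),
\end{aligned}\tag{3.1}
$$

where $Z_t=\mathbb Ee^{x_t}$ and $m_t=\mathbb E[a_tg_t]$. The *fields* $(z_t)$ and $(\xi_t)$ are independent, centered, nondegenerate Gaussian sequences. Section 4.1 computes their covariances and the constants $C,R$ recursively. It also shows that

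$$
R_{tt}=v,\qquad C_{t+1,t}=-\eta_t\beta^2,\qquad C_{t+1,s}=C_{ts}+\eta_tD_{ts}\quad(s<t), \tag{3.2}
$$

where $D_{ts}$ does not depend on $\eta_t$.

To define the critical rate of step $t$, put

$$
\sigma_t=\max\Big\{-\bar\xi_t-\sum_{s<t}R_{ts}\bar a_s\Big\}. \tag{3.3}
$$

The maximum is over $\bar\xi\in\mathbb R^{t+1}$ and $\bar a\in[0,\infty)^t$ satisfying

$$
\bar\xi^\top\operatorname{Cov}(\xi_0,\dots,\xi_t)^{-1}\bar\xi\le1,\qquad
\bar a_s\Big(\bar\xi_s+\sum_{k\le s}R_{sk}\bar a_k\Big)=0\quad(s<t).
$$

This set is compact because $R_{ss}>0$, and it allows $\bar a=0$. Hence $0<\sigma_t<\infty$. Define

$$
\eta_t^*=\frac{2v}{\beta^2\sigma_t^2},\qquad
\bar\eta_t=\sup\{\eta>0:\ C_{ts}+\eta D_{ts}<0\text{ for all }s<t\},
$$

$$
\eta_t^{\rm c}=\min\{\eta_t^*/4,\ \bar\eta_t\},\qquad
\alpha_{t+1}=\begin{cases}\eta_t^*/\eta_t,&\eta_t<\bar\eta_t,\\ 0,&\eta_t>\bar\eta_t.\end{cases} \tag{3.4}
$$

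Step $t$ is *subcritical* if $\eta_t<\eta_t^{\rm c}$, that is, if $\alpha_{t+1}>4$. In particular, $\bar\eta_0=\infty$ and $\eta_0^{\rm c}=\eta_0^*/4$.

The Gaussian model linearizes both the softmax and its gradient. The variables $f_t,b_t$ are centered functions of the fields that precede them. Let $\ell_t^f,\ell_t^b$ be their linear regressions on these fields, with residuals $\psi_t^f,\psi_t^b$. In (2.2), replace the definitions of $f_r^t$ and $b_r^t$ by

$$
f_r^t=\ell_t^f(z_r,\xi_r)+N_r^{f,t},\qquad b_r^t=\ell_t^b(z_r,\xi_r)+N_r^{b,t}, \tag{3.5}
$$

where $z_r^t=x_r^t-\sum_{s<t}C_{ts}b_r^s$ and $\xi_r^t=g_r^t-\sum_{s\le t}R_{ts}f_r^s$. At each coordinate, the noises $N$ are jointly Gaussian with the covariance of the residuals. They are independent across coordinates, heads, and tokens, and independent of the weights and targets.

This recursion is linear. Let $\operatorname{MHA}_t^{\rm G}$ collect its outputs $o^t$ as rows. Given $\mathcal W$, these rows are i.i.d. $\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ is a polynomial in the matrices $n^{-1/2}\mathcal W$ and their transposes. By asymptotic freeness, its spectral law has a deterministic, compactly supported limit $\mu_t$ (Mingo and Speicher, 2017).

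Write $\nu_M$ for the empirical eigenvalue law of $MM^\top$. Let $\pi(\mu,\gamma)$ be the compound free Poisson law with free cumulants $\gamma\int x^q\,d\mu$.

**Theorem 3.1.** *Suppose that the steps before $t$ are subcritical. Then $\eta_t^{\rm c}$ is well defined and positive. Let $\eta_t\ne\bar\eta_t$, put $\alpha=\alpha_{t+1}$, and fix a head $r$ and a token $i$.*

*(i) If $\alpha>2$, then, weakly in probability,*

$$
\lim\nu_{\operatorname{MHA}^\perp_{t+1}}=\lim\nu_{n^{-1/2}\operatorname{MHA}^{\rm G}_{t+1}}=\pi(\mu_{t+1},\gamma_{\rm O}).
$$

*The matrix $\sqrt n(A_r^{t+1}-P)$ also has the limiting law of its Gaussian counterpart. The token loss $\|o^{t+1}-y\|^2/d_{\rm O}$ has the same deterministic limit in both models.*

*(ii) If $\alpha<2$, then $n\sum_j(A_r^{t+1})_{ij}^2\to\infty$.*

*(iii) If $2<\alpha<4$, then $\max_j(A_r^{t+2})_{ij}\to1$ for every fixed $\eta_{t+1}>0$.*

*Moreover, whenever $\alpha>0$,*

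$$
\max_j(A_r^{t+1})_{ij}=n^{-(1-1/\alpha)_++o(1)}. \tag{3.6}
$$

By exchangeability, the statements about token $i$ hold for all but $o(n)$ tokens. A subcritical schedule therefore preserves Gaussian equivalence at every fixed time. If the first step that is not subcritical has $\eta_t>\eta_t^{\rm c}$ and $\eta_t\notin\{\eta_t^*/2,\bar\eta_t\}$, almost every row of $\sqrt n(A_r-P)$ has diverging norm within two steps.

For the first step, we can also describe the spectrum beyond the Gaussian phase.

**Theorem 3.2.** *The first step has $\alpha=\eta_0^*/\eta_0$, where*

$$
\eta_0^*=\frac{2}{\beta^2[\tau^2+(e^{\beta^2}-1)(1+\gamma_{\rm O}/\gamma_{\rm V})]}. \tag{3.7}
$$

*(i) If $1<\alpha<2$, there are deterministic $c_n=n^{1-1/\alpha+o(1)}$ such that $\nu_{c_nA_r^1}$ converges to the squared singular value law of a square Lévy matrix of index $\alpha$.*

*(ii) If $\alpha<1$, the ordered entries of each row of $A_r^1$ converge in distribution to the Poisson–Dirichlet law $\operatorname{PD}(\alpha,0)$. Without rescaling, $\nu_{A_r^1}$ converges to a law that depends only on $\alpha$.*

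*In both cases $\nu_{\sqrt n(A_r^1-P)}$ is not tight, so Gaussian equivalence fails even in the weak sense.*

The two spectral limits are those of matrices with i.i.d. Pareto entries, without row normalization in (i) (Belinschi et al., 2009) and with it in (ii) (Bordenave et al., 2017). Section 4 proves Theorem 3.1, and Appendix B proves Theorem 3.2.

**Table 1.** Phases after the first step.

| $\eta_0/\eta_0^*$ | Tail index | Bulk singular values of $A_r^1$ | Behavior |
|---|---|---|---|
| $(0,\frac14)$ | $\alpha>4$ | $n^{-1/2}$ | Gaussian; training can continue |
| $(\frac14,\frac12)$ | $2<\alpha<4$ | $n^{-1/2}$ | Gaussian; the next step gives one-hot rows |
| $(\frac12,1)$ | $1<\alpha<2$ | $n^{1/\alpha-1+o(1)}$ | Lévy spectrum |
| $(1,\infty)$ | $\alpha<1$ | $1$ | Poisson–Dirichlet rows |

## 4 Proof of Equivalence and Breakdown

We represent (2.2) exactly in terms of independent Gaussian vectors, and then determine the upper tail of the logits. This tail decides whether the representation has a limit.

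### 4.1 Conditioning on Earlier Products

Let $G$ be one of $K_r/\sqrt n$, $V_r/\sqrt n$, $G_r/\sqrt n$, or a transpose. Suppose that the products $Gu_i$ and $G^\top u_j'$ have already been computed. Decompose the next input as $u=\sum_ic_iu_i+u^\perp$, with $u^\perp$ orthogonal to all $u_i$. Let $\Pi$ be the projection onto the span of the $u_j'$, and put $\Gamma_{jk}=\langle u_j',u_k'\rangle$. Then

$$
Gu=\sum_ic_iGu_i+\sum_{j,k}u_j'(\Gamma^{-1})_{jk}\langle G^\top u_k',u^\perp\rangle
+\langle u^\perp,u^\perp\rangle^{1/2}(I-\Pi)\omega. \tag{4.1}
$$

Here $\omega$ is standard Gaussian and independent of the past, on an enlarged probability space. Indeed, the middle term is $\Pi Gu^\perp$, and the block of $G$ orthogonal to all earlier inputs is still an independent Gaussian matrix. The vector $\Pi\omega$ is a combination of the $u_j'$. Its coefficients are $O(n^{-1/2})$ when $\Gamma$ has an invertible limit.

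We define the scalar process by running (2.2) through (4.1) with three substitutions. Vectors become random variables, $(I-\Pi)\omega$ becomes a new standard normal variable, and coordinate averages become expectations. The result is the same for every head.

**Lemma 4.1 (Form of the scalar process).** *As long as the required expectations are finite, all Gram matrices of inputs are invertible, and (3.1) and (3.2) hold.*

*Proof.* Each new input depends nontrivially on the normal variable introduced by the preceding product. For $f_t$ this follows from monotonicity of the exponential, and for $b_t$ from $a_t>0$. Earlier inputs do not involve that variable. Inductively, every input lies outside the span of its predecessors, and every product has a nonzero new Gaussian term.

The inputs to $K_r^\top$ are the $b_r^s$, and the inputs to $V_r^\top$ are the $f_r^s$. Thus (4.1) gives (3.1). Each field sequence is an invertible triangular transform of its own standard normal variables. The last identity in (3.2) holds because the first two terms of (4.1) are linear in $u$.

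For the other identities, let $u'$ be the latest input to $G^\top$, with orthogonal part $u'^\perp$ and new Gaussian vector $\omega'$. The coefficient of $u'$ in $\Pi Gu^\perp$ is

$$
\frac{\langle G^\top u'^\perp,u^\perp\rangle}{\langle u'^\perp,u'^\perp\rangle}
=\frac{\langle\omega',u^\perp\rangle}{\langle u'^\perp,u'^\perp\rangle^{1/2}} .
$$

If $u-\lambda G^\top u'$ is uncorrelated with $\omega'$, the scalar value of this coefficient is $\lambda\lim k/n$, where $k$ is the number of columns of $G$. Applied to $K_r$, this gives $C_{t+1,t}=-\eta_t\beta^2$. Applied to $G_r$, it shows that $W_r^O(o^t-y)$ contains $V_r^\top f_r^t/\sqrt n$ with coefficient $\gamma_{\rm O}/\gamma_{\rm V}$. Applied next to $V_r$, it gives $R_{tt}=\gamma_{\rm O}/h$. ∎

### 4.2 Locating the Upper Tail

Let $\omega$ now collect the standard normal variables behind the fields. Let $\vartheta$ collect the two triangular transforms and the constants $C,R,Z_s,m_s$ that enter $x_{t+1}$. Then (3.1) defines a smooth function $x_{t+1}(\omega;\vartheta)$. We need bounds that are uniform near $\vartheta$, because the coefficients fluctuate at finite $n$.

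**Lemma 4.2 (Upper tail).** *Suppose that the scalar process is defined through $x_{t+1}$, and that $C_{ks}<0$ for $s<k\le t$. Put $\alpha=\alpha_{t+1}$. If $\eta_t<\bar\eta_t$, then for every $\varepsilon>0$ there are a neighborhood $U$ of $\vartheta$ and a constant $B$ with the following properties.*

*(a) For all $\omega$ and all $\vartheta'\in U$,*

$$x_{t+1}(\omega;\vartheta')\le(1/\alpha+\varepsilon)\|\omega\|^2/2+B.$$

*(b) For all large $L$ and all $\vartheta'\in U$, there is $\omega$ with $\|\omega\|\le(1+\varepsilon)L$ such that $x_{t+1}\ge(1/\alpha-\varepsilon)L^2/2$ within distance $L^{-B}$ of $(\omega,\vartheta')$.*

*For every $\eta_t\neq\bar\eta_t$, we have $\mathbb Ee^{px_{t+1}}=\infty$ when $p>\alpha$.*

*Proof.* If (a) fails, it is violated along a sequence with $\vartheta'\to\vartheta$ and $L=\|\omega\|\to\infty$. In particular, $x_{t+1}>0$ along this sequence. Pass to a subsequence on which $\xi_s/L\to\bar\xi_s$ and $a_s/L\to\bar a_s\in[0,\infty]$ for $s\le t$.

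Suppose that $s$ is the first index with $\bar a_s=\infty$. Then $b_s\sim va_s^2$, while the earlier $b_k$ are $O(L^2)$. Hence $x_{s+1}\le-ca_s^2$ for some $c>0$. If $s<t$, it follows that $b_{s+1}\to0$, since $g_{s+1}=O(a_s)$. Because $C_{ks}<0$ for all $s<k\le t+1$, repeating this argument gives $x_{t+1}\to-\infty$, a contradiction. Thus all $\bar a_s$ are finite, and

$$
b_s/L^2\to\bar b_s=\bar a_s\Big(\bar\xi_s+\sum_{k\le s}R_{sk}\bar a_k\Big).
$$

Suppose that $s<t$ is the first index with $\bar b_s\ne0$. If $\bar b_s<0$, then $x_{s+1}\ge cL^2$, which forces $\bar a_{s+1}=\infty$. If $\bar b_s>0$, then successively all later logits are at most $-cL^2$ and all later $\bar b_k$ vanish, so $x_{t+1}<0$. Both cases are impossible. Therefore $(\bar\xi,\bar a)$ is feasible in (3.3), and

$$
\lim\frac{x_{t+1}}{L^2}=-\eta_t\beta^2\bar b_t
\le\eta_t\beta^2\bar a_t(\sigma_t-v\bar a_t)
\le\frac{\eta_t\beta^2\sigma_t^2}{4v}=\frac1{2\alpha}. \tag{4.2}
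$$

This contradicts the choice of the sequence and proves (a).

For (b), take a maximizer in (3.3) and set $\bar a_t=\sigma_t/(2v)$. Choose the fields in temporal order, using the coefficients $\vartheta'$:

- If $s<t$ and $\bar a_s>0$, choose $z_s$ so that $a_s=L\bar a_s$, and $\xi_s$ so that $g_s=m_s$.
- If $s<t$ and $\bar a_s=0$, choose $z_s$ so that $a_s=1/L$, and put $\xi_s=L\bar\xi_s$.
- Choose $z_t$ so that $a_t=L\bar a_t$, and put $\xi_t=L\bar\xi_t$ and $z_{t+1}=0$.

Then $b_s=O(1)$ for $s<t$, so every $z_s$ is $O(\log L)$. The constraints in (3.3) give $\xi_s/L=\bar\xi_s+O(\|\vartheta'-\vartheta\|+1/L)$. Hence $\|\omega\|\le(1+\varepsilon)L$ for small $U$ and large $L$. Also $x_{t+1}/L^2$ is arbitrarily close to $1/(2\alpha)$, since our choice gives equality in (4.2). All $a_s$ with $s\le t$ are $O(L)$ along this trajectory. Each line of (3.1) therefore amplifies perturbations of size at most one by at most a fixed power of $L$. This proves (b).

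For $\eta_t<\bar\eta_t$, the last assertion follows by integrating over the ball in (b) and letting $L\to\infty$. For $\eta_t>\bar\eta_t$, some $C_{t+1,s}$ is positive. With probability at least $e^{-O(L^2)}$, we have $z_s\in[L,L+1]$ and all other fields in $[0,1]$. On this event $b_s\asymp e^{2L}$, the earlier $b_k$ are bounded, and $b_k\to0$ for $s<k\le t$ as above. Thus $x_{t+1}\ge ce^{2L}$, and every positive exponential moment is infinite. ∎

### 4.3 Passing to the Limit

By (4.1), the logits of a head satisfy the exact identity

$$
(x^{t+1})_j=x_{t+1}(\omega_j;\vartheta_n),\qquad j=1,\dots,n, \tag{4.3}
$$

where the $\omega_j$ are i.i.d. standard Gaussian and $\vartheta_n$ is random. The other vectors have analogous representations.

**Lemma 4.3 (Convergence to the scalar process).** *Suppose that the steps before $t$ are subcritical. For any $\eta_t>0$, the scalar process is defined through $x_{t+1}$, and $\vartheta_n\to\vartheta$. For continuous functions of at most quadratic growth, coordinate averages of the vectors computed so far converge to their scalar expectations. If $\alpha_{t+1}>2$, these statements extend through $g^{t+1}$ and $m_{t+1}$.*

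*Proof.* We use induction over the operations in (2.2). Vectors indexed by query, value, or output coordinates are linear in the Gaussian variables. For the remaining vectors, Lemma 4.2(a) and $\alpha_s>4$ give

$$
e^{x_s}\le B\exp\big((\tfrac18-\delta)\|\omega\|^2\big),\qquad s\le t, \tag{4.4}
$$

for some $\delta>0$, uniformly near the limiting coefficients. For $s=0$ this is immediate. Hence all variables through $x_{t+1}$ are bounded by $B'\exp((\frac14-\delta)\|\omega\|^2)$. If $\alpha_{t+1}>2$, so are $e^{x_{t+1}}$ and $g_{t+1}$, after decreasing $\delta$.

This envelope is square integrable. The law of large numbers is uniform over a compact parameter set for continuous functions with an integrable envelope (Jennrich, 1969). It therefore applies at the random coefficients already constructed. The next coefficients are continuous functions of these averages by Lemma 4.1, so they converge as well. ∎

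Subcriticality gives $C_{ts}<0$ for $s<t$. Thus $\bar\eta_t>0$, and $\eta_t^{\rm c}$ is well defined and positive.

### 4.4 Smoothing and Gaussian Comparison

*Proof of Theorem 3.1(i).* We first approximate the nonlinearities without changing their second moments. Orthonormalize the residuals $\psi$ in order of appearance, omitting dependent ones. Approximate each basis function in $L^2$ by a smooth function of the same fields with bounded gradient. Remove its mean and linear part, and orthonormalize again.

Substituting the new basis gives centered smooth Lipschitz functions $f_s^\varepsilon,b_s^\varepsilon$ that tend to $f_s,b_s$ in $L^2$ as $\varepsilon\to0$. Their joint second moments with one another and with the fields are exactly those of $f_s,b_s$. The *smoothed recursion* uses these functions of $(z_r,\xi_r)$ in place of (3.5).

The coefficients in (4.1) depend only on inner products. By the induction in Lemma 4.3, the true, smoothed, and Gaussian recursions therefore have the same limiting coefficients and inner products. This proves the assertion about the loss.

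Let $w$ be a vector of the true recursion and $w^\varepsilon$ its smoothed counterpart. For each $\delta>0$ and all sufficiently small $\varepsilon$, we claim that

$$
\mathbb P\{\|w-w^\varepsilon\|^2>\delta n\}\to0. \tag{4.5}
$$

Linear operations preserve this property, because the normalized weights have bounded norms. At a nonlinear operation, fix a Lipschitz function close to $f_s$ or $b_s$ in $L^2$. By convergence to the scalar process, each recursion is close to this function applied to its own fields. Those fields are close by induction, which proves (4.5).

Take $w=o^{t+1}$ and condition on $\mathcal W$. The rows $w^\varepsilon$ are i.i.d. Lipschitz functions of Gaussian inputs, with bounded Lipschitz constant. Centering them changes their matrix by rank at most one. For a centered row $\bar w$, the Gaussian Poincaré inequality gives a covariance $\Sigma^\varepsilon$ of bounded norm, and

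$$
\operatorname{Var}(\bar w^\top H\bar w\mid\mathcal W)=O(n\|H\|^2)
$$

for deterministic $H$. Lemma A.1 shows that the spectral law of $\Sigma^\varepsilon$ tends to $\mu_{t+1}$.

We now apply Bai and Zhou (2008, Theorem 1.1). It states that independent centered rows have the limiting spectrum of Gaussian rows with the same covariance, provided that this covariance has bounded norm and a limiting spectrum, and that the variance above is $o(n^2)$ for bounded $H$. Thus the matrix with rows $w^\varepsilon/\sqrt n$ has limit $\pi(\mu_{t+1},\gamma_{\rm O})$ for every $\varepsilon$. So does $n^{-1/2}\operatorname{MHA}^{\rm G}_{t+1}$.

By (4.5), the true and smoothed matrices differ by a matrix of rank $o(n)$ plus a matrix of squared Frobenius norm at most $\delta n$. The rank inequality and Mirsky's inequality transfer the limit as $\delta\to0$. Taking $w=f_r^{t+1}$ treats the attention matrix. ∎

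### 4.5 Conclusion of the Proof

We omit the head index.

*Proof of (3.6).* Since $\max_j\|\omega_j\|^2=(2+o(1))\log n$, Lemma 4.2(a) and (4.3) give $\max_jx_j^{t+1}\le(1/\alpha+o(1))\log n$.

For the reverse bound, take $L^2=2(1-3\varepsilon)\log n$. Cover a bounded neighborhood of $\vartheta$ inside $U$ by $L^{O(1)}$ balls of radius $L^{-B}/2$. For each center, Lemma 4.2(b) provides a ball of values of $\omega$, also of radius $L^{-B}/2$, with Gaussian measure at least $n^{-1+\varepsilon-o(1)}$. With probability tending to one, each of these balls contains some $\omega_j$. The lower bound therefore holds at the random parameter $\vartheta_n$, and

$$
\max_j e^{x_j^{t+1}}=n^{1/\alpha+o(1)}.
$$

Lemma 4.2(a) also gives $\sum_je^{px_j^{t+1}}\asymp n$ for $0<p<\alpha$. If $\alpha>1$, take $p=1$. If $\alpha\le1$, use $\sum_je^{x_j}\le(\max_je^{x_j})^{1-p}\sum_je^{px_j}$ and let $p\uparrow\alpha$. ∎

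*Proof of Theorem 3.1(ii).* Write $x=x^{t+1}$ and $a=a^{t+1}=e^x/Z^{(n)}$. We must show that $\langle a,a\rangle\to\infty$. The empirical law of $x$ converges to that of $x_{t+1}$, and $\mathbb Ee^{2x_{t+1}}=\infty$. Hence $\langle e^x,e^x\rangle\to\infty$.

Suppose that $\langle a,a\rangle\le B$. Since $a$ has mean one, the Paley–Zygmund inequality shows that at least $n/(4B)$ coordinates satisfy $a_j\ge1/2$. Tightness of the empirical law of $x$ then bounds $Z^{(n)}$ by a constant, outside an event of vanishing probability. This would bound $\langle e^x,e^x\rangle$. Therefore $\mathbb P\{\langle a,a\rangle\le B\}\to0$. ∎

*Proof of Theorem 3.1(iii).* Write $b=b^{t+1}$ and $M=\langle b,b\rangle^{1/2}$. For small $\delta>0$, the following bounds hold with probability tending to one.

By (4.4), the entries of $a^0,\dots,a^t$ are at most $n^{1/4-\delta}$. Hence the entries of

$$
x^0,\dots,x^{t+1},\ b^0,\dots,b^t \tag{4.6}
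$$

are at most $n^{1/2-\delta}$ in absolute value. Uniformly in $j$,

$$
b_j=a_j^{t+1}\big[(v+o(1))a_j^{t+1}+O(n^{1/4-\delta})\big].
$$

It follows that $b_j\ge-n^{1/2-\delta}$. By (3.6) and $\alpha<4$, it also follows that $M\ge n^{2/\alpha-1/2-o(1)}\ge n^\delta$.

The empirical law of $b$ is tight, so all but a vanishing fraction of $\|b\|^2$ lies on $o(n)$ coordinates. The vectors (4.6) have uniformly square integrable coordinates. Thus $b/M$ is asymptotically orthogonal to each of them. Apply (4.1) to $K^\top(b/M)$ and then to $KK^\top(b/M)$, computing the last coefficient as in Lemma 4.1. We obtain

$$
x^{t+2}/M=\mu+s_n(I-\Pi)\omega,\qquad
\mu=-(\eta_{t+1}\beta^2+o(1))\,b/M+\rho .
$$

Here $s_n$ has a positive limit, $\rho$ is a combination of (4.6) with coefficients $o(1)$, and $\Pi$ projects onto the span of $b^0,\dots,b^t,b/M$. The vector $\omega$ is independent of $\mu$, $s_n$, and these vectors.

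Let $J=\{j:b_j/M\le n^{1/2-\delta/2}\}$. Outside $J$, we have $x_j^{t+2}/M\le-cn^{1/2-\delta/2}$. The largest coordinate of $x^{t+2}/M$ is at least $-O(1)$, since this vector has norm $O(\sqrt n)$. On $J$, we have $(\Pi\omega)_j=O(n^{-\delta/2})$ uniformly.

It remains to separate the two largest of the conditionally independent variables $\mu_j+s_n\omega_j$, $j\in J$. Below $2\sqrt{\log n}$, the hazard rate of a standard normal variable is at most $1+2\sqrt{\log n}$. Condition on all variables except $\omega_j$. The probability that $j$ is the maximizer with margin at most $u$, and that $\omega_j\le2\sqrt{\log n}$, is then at most $(u/s_n)(1+2\sqrt{\log n})$ times the probability that $j$ is the maximizer. Summing over $j$ shows that the margin exceeds $u=n^{-\delta/4}$ with probability tending to one.

The largest logit therefore exceeds all others by at least $Mn^{-\delta/4}/2\ge n^{\delta/2}$. Its softmax weight tends to one. ∎

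## 5 Spectra and Learning

### 5.1 Widths and Temperature

At fixed total widths, the threshold (3.7) does not depend on the head count or the query/key width. It increases with the value width and decreases with the output width and the inverse temperature. For $\beta=\tau=1$ and $\gamma_{\rm O}=\gamma_{\rm V}$, we have $\eta_0^*=2/(2e-1)$. The boundaries in Table 1 are then approximately $0.113$, $0.225$, and $0.451$. Updating the value and output weights in the same step does not change $A_r^1$, so Theorem 3.2 covers that case too.

For every $\eta_0$, Lemma 4.3 shows that $\|q_r^1\|^2/d_{\rm K}$ and the empirical variance of the new logits have finite limits. The collapse in Theorem 3.2 is produced by rare coordinates. A coordinate with $\xi_0\approx-L$ and $a_0\approx L/(2v)$ receives a logit increment of about $\eta_0\beta^2L^2/(4v)$. The step thus squares a Gaussian variable before the softmax exponentiates it.

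### 5.2 Curvature

The classical stability condition is $\eta<2/\lambda_{\max}$, where $\lambda_{\max}$ is the largest Hessian eigenvalue (see Cohen et al., 2021). Here it would exclude every fixed learning rate, although $\eta_0^{\rm c}>0$.

**Proposition 5.1.** *At initialization, the largest eigenvalue of the Hessian of $\frac12\|o-y\|^2$ with respect to $q_r$ tends to infinity.*

*Proof.* Omit the head and time indices. The Gauss–Newton term is positive semidefinite, so the Hessian is bounded below by

$$
\beta^2d_{\rm K}^{-1}K^\top\big[\operatorname{diag}(b)-(ab^\top+ba^\top)/n\big]K .
$$

The restriction of $K$ to $q^\perp$ is Gaussian and independent of $b$. Since $b_0$ is unbounded above, for any $B$ we can choose three coordinates with $b_j>B$. On the span of their projected keys, these coordinates contribute at least $B-o(1)$ to $K^\top\operatorname{diag}(b)K/d_{\rm K}$. The other keys are independent of this span, so they contribute $O(1)$, uniformly in $B$. The rank-two term vanishes on some unit vector of the span. Let $B\to\infty$. ∎

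### 5.3 Realizable Targets

The independence of the targets is what makes the critical rate positive. Targets that the layer can fit exactly are less stable.

**Proposition 5.2.** *Let $Y$ be the value of $\sqrt n\operatorname{MHA}^\perp$ at an independent copy of the initial queries. Then $n\sum_j(A_r^1)_{ij}^2\to\infty$ for every $\eta_0>0$.*

*Proof.* Mark the variables of the copy by a star. The input to $V_r^\top$ is now $a_r^0-a_r^*$. The argument of Lemma 4.1 gives

$$
x_1=z_1-\eta_0\beta^2a_0\big(\xi_0+v(a_0-a_*)-m_0\big),
$$

with $(z_0,z_*,z_1,\xi_0)$ nondegenerate Gaussian. All these variables have finite moments, so the empirical law of the logits converges as in Lemma 4.3. The event $a_0\in[L,2L]$, $a_*\in[3L,4L]$, $|z_1|,|\xi_0|\le1$ has probability $e^{-O(\log^2L)}$, and on it $x_1\ge cL^2$. Thus $\mathbb Ee^{2x_1}=\infty$, and the proof of Theorem 3.1(ii) applies. ∎

## 6 Discussion

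### 6.1 Implications for Learning

The forward and backward passes have different stability conditions. The forward pass needs a second moment of the attention weights. The logit gradient is quadratic in those weights, so training needs a fourth moment. Between the two thresholds, the bulk spectrum and the typical token loss agree with a linear model, although collapse at the next step is certain. By (3.6), the largest weight in a typical row does give a warning: for $\alpha>0$, the threshold $\alpha=4$ corresponds to the scale $n^{-3/4}$.

### 6.2 Extensions

Our theorems concern query training, orthogonal inputs, and a fixed number of steps, and they leave the boundary rates open. Training the keys couples the tokens, so rare collapsed rows could influence all others and lower the threshold. The relevant logits are only of order $\log n$, and we expect the transitions to be broad at moderate context lengths. Finite-size corrections remain to be determined.

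## 7 Conclusion

Gaussian equivalence for multi-head self-attention extends to trained queries, and the learning rate determines how far. Subcritical gradient descent is spectrally equivalent to a linear recursion with Gaussian noise. Larger steps create tails heavy enough to give Lévy spectra and attention collapse at fixed temperature.

## A Identifying the Conditional Covariance

We use the master theorem of Yang (2020), in its version for unequal dimensions. Consider a fixed computation that starts from Gaussian vectors with i.i.d. coordinates. It may apply polynomially bounded coordinatewise maps and multiply by the matrices $G$ of Section 4.1. Attach a variable $Z^w$ to each vector $w$ by letting coordinatewise maps act directly and setting

$$
Z^{Gw}=\hat Z^{Gw}+\kappa_G\sum_{u}c_uZ^u .
$$

Here $\kappa_G$ is the limit of the number of columns of $G$ divided by $n$. The sum runs over earlier products $G^\top u$, and the $c_u$ are regression coefficients of $Z^w$ on the variables $\hat Z^{G^\top u}$. The hatted variables are centered, jointly Gaussian, and independent of the initial variables. They satisfy $\mathbb E\hat Z^{Gw}\hat Z^{Gw'}=\kappa_G\mathbb EZ^wZ^{w'}$ and are uncorrelated for different matrices, with $G$ and $G^\top$ counted as different.

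The theorem states that coordinate averages of polynomially bounded functions converge almost surely to the corresponding expectations. The inner products below also converge in mean, since they are bounded by polynomials in normalized Gaussian norms. Replacing the dimension ratios by their limits has a vanishing effect.

**Lemma A.1.** *Let $w$ be a vector of the smoothed recursion, with covariance $\Sigma^\varepsilon$ given $\mathcal W$. Let $\Sigma$ be the conditional covariance of its counterpart in the Gaussian model. Then $n^{-1}\mathbb E\|\Sigma^\varepsilon-\Sigma\|_F^2\to0$.*

*Proof.* A *polynomial* will mean a fixed polynomial in the normalized weights and their transposes. We show that $\Sigma^\varepsilon-\Sigma$ is asymptotically orthogonal to all polynomials, and that $\Sigma^\varepsilon$ is asymptotically an average of polynomials.

All variables of the smoothed recursion are centered. Consequently, two runs with independent inputs have independent limiting variables. Indeed, their inputs to each matrix are inductively uncorrelated, so their hatted variables are independent.

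For a polynomial $T$ and an independent run $\tilde w$,

$$
n^{-1}\mathbb E\operatorname{Tr}T\Sigma^\varepsilon=\mathbb E\langle w,Tw\rangle-\mathbb E\langle\tilde w,Tw\rangle .
$$

The last term tends to zero. The limit of the first term is determined by the second moments of the recursion, because computing $Tw$ requires only linear operations. These moments agree with those of the Gaussian model. Thus

$$
n^{-1}\mathbb E\operatorname{Tr}T(\Sigma^\varepsilon-\Sigma)\to0. \tag{A.1}
$$

Let $J(u)$ be the Jacobian of $w$ with respect to the standard Gaussian input $u$ of the token. The covariance identity of Houdré et al. (1998) reads

$$
\Sigma^\varepsilon=\int_0^1H_s\,ds,\qquad H_s=\mathbb E[J(u)J(u_s)^\top\mid\mathcal W],
$$

where $u_s$ is a standard Gaussian vector with coordinatewise correlation $s$ to $u$.

Fix $s$ and an independent standard Gaussian vector $p$. To compute $J(u)J(u_s)^\top p$, first run the recursion at $u$ and $u_s$, producing *forward vectors*. Then start from $p$ and form *probe vectors* by linear combinations, weight multiplications, and entrywise multiplications by bounded functions of forward vectors.

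Every probe variable has the form

$$
\sum_kF_k\zeta_k. \tag{A.2}
$$

Here the $F_k$ are bounded functions of forward variables, and the $\zeta_k$ are $Z^p$ or hatted variables of probe products. The $\zeta_k$ are jointly independent of all forward variables. This follows by induction: a variable of the form (A.2) is uncorrelated with every square integrable function of forward variables. Its product with a weight therefore has a hatted part independent of them, and a correction involving only probe variables. In particular, each hatted $\zeta_k$ is the limiting variable of a probe vector $p_k$, obtained by subtracting that correction from the product. For $\zeta_k=Z^p$, take $p_k=p$.

We claim that each probe vector $w'$ admits a polynomial $T$ such that

$$
n^{-1}\mathbb E\big\|\mathbb E[w'\mid\mathcal W,p]-Tp\big\|^2\to0. \tag{A.3}
$$

This holds for $p$ and is preserved by linear combinations and weight multiplications. If $w'$ arises from an entrywise multiplication, write its variable as in (A.2) and put

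$$
\rho=w'-\sum_k(\mathbb EF_k)p_k .
$$

The $p_k$ satisfy (A.3) by induction. Let $\tilde\rho$ be computed from an independent copy of $(u,u_s)$, with the same $\mathcal W$ and $p$. The forward variables of the two copies are independent, and the probe Gaussians are independent of both. Hence

$$
n^{-1}\mathbb E\big\|\mathbb E[\rho\mid\mathcal W,p]\big\|^2=\mathbb E\langle\rho,\tilde\rho\rangle\to0,
$$

because each term of the limit contains a factor $\mathbb E[F_k-\mathbb EF_k]$. This proves (A.3).

Apply (A.3) to $J(u)J(u_s)^\top p$ and average over $p$. This gives a polynomial $T_s$ with $n^{-1}\mathbb E\|H_s-T_s\|_F^2\to0$. Since $\Sigma$ is also a polynomial, (A.1) and Cauchy–Schwarz imply

$$
n^{-1}\mathbb E\operatorname{Tr}(H_s-\Sigma)(\Sigma^\varepsilon-\Sigma)\to0 .
$$

The left side is bounded uniformly in $n$ and $s$. Integrating over $s$ proves the lemma. ∎

## B The Spectrum After One Step

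### B.1 The Threshold and the Tail

Put $\theta_1=e^{\beta^2}-1$ and $\kappa=\gamma_{\rm O}/\gamma_{\rm V}$. We have $a_0=e^{z_0-\beta^2/2}$ with $z_0\sim\mathcal N(0,\beta^2)$. In the scalar process, $V_r^\top f_r^0/\sqrt n$ has variance $\theta_1$, and $o^0-y$ has variance $\theta_1+\tau^2$. By (4.1), the variable of $W_r^O(o^0-y)$ is $\kappa$ times the first of these, plus an independent normal variable of variance $\kappa(\theta_1+\tau^2)$. Therefore

$$
\sigma_0^2=\operatorname{Var}\xi_0=\frac{\gamma_{\rm V}}h\big[\kappa^2\theta_1+\kappa(\theta_1+\tau^2)\big]=v\big[\tau^2+\theta_1(1+\kappa)\big].
$$

This proves (3.7).

**Lemma B.1 (Regular variation).** *For every fixed $s$, $\mathbb P(x_1>L+s)/\mathbb P(x_1>L)\to e^{-\alpha s}$ as $L\to\infty$.*

*Proof.* Put $\lambda=\eta_0\beta^2$. Then $x_1=z_1-\lambda a_0(va_0+\xi_0-ve^{\beta^2})$. Given $z_0$, this variable is normal, with mean $-\lambda va_0^2+O(a_0+|z_0|)$ and variance $\lambda^2\sigma_0^2a_0^2+c$ for a constant $c>0$.

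The event $|z_0|>L^{2/3}$ has probability $e^{-\Omega(L^{4/3})}$ and can be discarded. Write $a_0^2=uL/(\lambda v)$. Uniformly on the remaining range,

$$
-\log\mathbb P(x_1>L\mid z_0)=\alpha L\,\frac{(1+u)^2}{4u+O(1/L)}\,(1+o(1)).
$$

The function $(1+u)^2/(4u)$ has its unique minimum at $u=1$. Each fixed small neighborhood of that point has probability $e^{-O(\log^2L)}$. Hence $u\to1$ conditionally on either $x_1>L$ or $x_1>L+s$. Near $u=1$, Mills' ratio shows that the ratio of the conditional tails is $\exp(-\alpha s(1+u)/(2u))+o(1)$. This proves the claim. ∎

### B.2 Comparison with Independent Weights

**Lemma B.2 (Coupling finitely many rows).** *Fix $m$ and $D$. There are i.i.d. copies $x_{ij}'$ of $x_1$ such that the logits of head $r$ after one step satisfy*

$$
\mathbb P\Big\{\max_{i\le m,\ j\le n}|x_{ij}^1-x_{ij}'|>n^{-1/4}\Big\}=O(n^{-D}).
$$

*Proof.* Apply (4.1) to the first step of the $m$ tokens in succession. All scalar inputs are centered. By induction, the scalar variables of different tokens are independent, the limiting coefficients between tokens vanish, and the limiting Gram matrices are invertible.

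Up to $x^1$, the exponential is applied only to Gaussian variables. Every coordinate function and its derivative in the coefficients are therefore bounded by $e^{B(1+\|\omega\|)}$, locally uniformly in the coefficients. This envelope has all moments. By Rosenthal's inequality, each required average at the limiting coefficients is within $n^{-1/3}$ of its mean, except with probability $O(n^{-D})$. Inductively, all coefficients are within $O(n^{-1/3})$ of their limits, with the same bound on the exceptional probability.

Finally, $\max_j\|\omega_j\|=O(\sqrt{\log n})$ outside an event of probability $O(n^{-D})$. Replacing the coefficients by their limits changes each logit by at most $n^{-1/3+o(1)}$. ∎

*Proof of Theorem 3.2.* Let $A'$ be the row softmax of an $n\times n$ array of independent copies of $x_1$. Choose $B_n$ so that $n\mathbb P(e^{x_1}>B_n)=1$. Lemma B.1 gives $B_n=n^{1/\alpha+o(1)}$. Put $c_n=nZ_1/B_n$ if $1<\alpha<2$, and $c_n=1$ if $\alpha<1$. Write $M=c_nA_r^1$ and $M'=c_nA'$.

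For i.i.d. variables with a regularly varying tail, the points $e^{x'_{1j}}/B_n$ converge to a Poisson process of intensity $\alpha u^{-\alpha-1}du$ (Resnick, 1987). If $\alpha>1$, the law of large numbers gives the same limit for a row of $M'$. If $\alpha<1$, Karamata's theorem makes the sum of the small points negligible. The row then converges to the normalized Poisson points, whose law is $\operatorname{PD}(\alpha,0)$ (Pitman and Yor, 1997). Lemma B.2 transfers this limit to $A_r^1$.

For fixed $k$ and $\delta>0$, and all large $n$,

$$
\mathbb P(M'_{11},\dots,M'_{1k}>\delta)\le(C_\delta/n)^k. \tag{B.1}
$$

Moreover,

$$
\lim_{\delta\to0}\limsup_n\Big[\mathbb E\sum_j\min(M'_{1j},\delta)^2+\mathbb P\big(\max_jM'_{1j}>1/\delta\big)\Big]=0. \tag{B.2}
$$

For $\alpha<1$, both follow from exchangeability and unit row sums. For $1<\alpha<2$, the softmax denominator exceeds $nZ_1/2$ except with exponentially small probability. Both bounds then follow from independence and Karamata's theorem. By Lemma B.2, (B.2) also holds for $M$.

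Let $\chi$ be Lipschitz, supported on $[\delta,2/\delta]$, and equal to the identity on $[2\delta,1/\delta]$, with $0\le\chi(u)\le u$. Apply it entrywise. The $q$th moment of $\nu_{\chi(M)}$ is $1/n$ times a sum over closed bipartite walks of length $2q$.

A walk with $k$ distinct edges involves at most $q$ rows and $k+1$ vertices. By (B.1) and Lemma B.2, its expected weight is $O(n^{-k})$ and differs from its value for $M'$ by $O(n^{-k-1/4})$. Thus only trees contribute. Their weights for $M'$ factor over rows. The limits are products of factorial moments of the limiting row process, with uniform integrability supplied by (B.1).

The same comparison applies to pairs of walks. Intersecting pairs contribute $O(1/n)$, and disjoint pairs factor for $M'$. The variance of each moment therefore tends to zero. Counting partitions of the row and column indices bounds the limiting $q$th moment by $(C_\delta' q)^{2q}$. Carleman's condition on $[0,\infty)$ now gives weak convergence of $\nu_{\chi(M)}$ to a law depending only on $\alpha$ and $\chi$.

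By (B.2), the difference $M-\chi(M)$ is the sum of a matrix with a small fraction of nonzero rows and a matrix of small normalized Frobenius norm. Letting $\delta\to0$ proves that $\nu_M$ converges to a law depending only on $\alpha$. The argument applies equally to Pareto weights, which identifies the limit.

For $1<\alpha<2$, this law has unbounded support (Belinschi et al., 2009). For $\alpha<1$, the first moments of the truncated limits tend to $1-\alpha$, the expected sum of squares under $\operatorname{PD}(\alpha,0)$. Their second moments are at most two, because a tree walk of length four uses either one row or one column. Paley–Zygmund shows that the limit is not the point mass at zero.

In both cases $\sqrt n/c_n\to\infty$, so a positive fraction of the singular values of $\sqrt nA_r^1$ diverge. Subtracting the rank-one matrix $\sqrt nP$ does not change this. ∎
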